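\documentclass[11pt]{amsart}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\begin{document}
\title[A short proof of the maximum moment theorem]{A short proof of the maximum moment theorem for independent bounded positive semidefinite random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
We give a short proof of Boedihardjo's theorem that Bernoulli multiples of the identity maximize the positive integer trace moments of a sum of independent positive semidefinite random matrices, when a norm bound and the norm of the mean are prescribed for each summand. The proof bounds each term of the expanded power by a product of operator norms, and it gives the comparison in operator norm as well.
\end{abstract}
\maketitle

\section{Main result}
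\begin{theorem}\label{main}
Fix positive integers $p,n,N$, and for $1\leq k\leq N$ fix $L_{k}>0$ and $\alpha_{k}\in[0,1]$. Suppose that $X_{1},\ldots,X_{N}$ are independent positive semidefinite $n\times n$ random matrices with $\|X_{k}\|\leq L_{k}$ and $\|\mathbb{E}X_{k}\|=\alpha_{k}L_{k}$. If $f_{1},\ldots,f_{N}$ are independent scalar random variables with $\mathbb{P}(f_{k}=L_{k})=\alpha_{k}$ and $\mathbb{P}(f_{k}=0)=1-\alpha_{k}$, then
\begin{equation}\label{bound}
\mathbb{E}\,\mathrm{tr}\left(\sum_{k=1}^{N}X_{k}\right)^{p}\leq n\left\|\mathbb{E}\left(\sum_{k=1}^{N}X_{k}\right)^{p}\right\|\leq n\,\mathbb{E}\left(\sum_{k=1}^{N}f_{k}\right)^{p}.
\end{equation}
The choice $X_{k}=f_{k}I$ satisfies the hypotheses and gives equality throughout, so it maximizes the left-hand side.
\end{theorem}

Here $\|\cdot\|$ is the operator norm and $\mathrm{tr}\,I=n$. The assertion about the trace is due to Boedihardjo \cite[Theorem 1.1]{Boedihardjo}. That proof estimates the trace of a word in two matrices by the H\"older inequality for Schatten norms and the Araki--Lieb--Thirring inequality, and then replaces the summands one at a time. The replacement step can also be deduced from the inequality $\mathrm{tr}(A+B)^{p}\leq\sum_{s}\binom{p}{s}\mathrm{tr}(A^{s}B^{p-s})$ for positive semidefinite $A,B$, which Kumar and Meka \cite[Theorem 1]{KM} prove by estimating $\mathrm{tr}(A+B)_{+}^{3}$ along a path of spectral truncations. The proof below has no replacement step, and the only trace inequality in it is $\mathrm{tr}\,A\leq n\|A\|$.

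The method has precedents. Term-by-term comparison with scalar moments is used for Gaussian series by Haagerup and Thorbj\o rnsen \cite{HT} and Buchholz \cite{Buchholz}. Mingo and Speicher \cite{MS} and Bordenave and Collins \cite[Section 4]{BC} bound sums with repeated indices by writing them as products of operators on a larger space; Lemma \ref{word} is close in spirit to the noncommutative Cauchy--Schwarz inequality of \cite{BC}. Bandeira, Kunisky, Nizi\'c-Nikolac, Pesenti and Wang \cite{BKNPW} obtain moment bounds by treating a random matrix as a multiplication operator and compressing it to polynomials of low degree. We also use multiplication operators. What yields the exact maximum here is to split each $X_{k}$ into two square roots and to attach a conditional expectation to the first and last copies of $X_{k}^{1/2}$ in each word.

\section{Proof of the main result}
By independence, we may take the probability space to be a product $\Omega=\Omega_{1}\times\cdots\times\Omega_{N}$, with $X_{k}$ a function of the $k$th coordinate. Let $H=L^{2}(\Omega;\mathbb{C}^{n})$, with inner product $\langle g,h\rangle_{H}=\mathbb{E}\langle g,h\rangle$. On $H$, let $R_{k}$ be multiplication by $X_{k}^{1/2}$, and let $P_{k}$ be averaging over the $k$th coordinate. Then $R_{k}$ is self-adjoint and $\|R_{k}\|\leq\sqrt{L_{k}}$. The operator $P_{k}$ is an orthogonal projection that fixes constant functions. For $j\neq k$ it commutes with $P_{j}$, by Fubini's theorem, and with $R_{j}$, because $X_{j}$ does not depend on the $k$th coordinate.

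\begin{lemma}\label{end}
For each $k$, we have $\|P_{k}R_{k}\|=\|R_{k}P_{k}\|\leq\sqrt{\alpha_{k}L_{k}}$.
\end{lemma}
\begin{proof}
The two operators are adjoint to each other. For $g\in H$, the random vector $h=P_{k}g$ is independent of $X_{k}$, so
\[\|R_{k}P_{k}g\|_{H}^{2}=\mathbb{E}\langle X_{k}h,h\rangle=\mathbb{E}\langle(\mathbb{E}X_{k})h,h\rangle\leq\alpha_{k}L_{k}\|g\|_{H}^{2}.\qedhere\]
\end{proof}

\begin{lemma}\label{word}
For all $i_{1},\ldots,i_{p}\in\{1,\ldots,N\}$,
\[\|\mathbb{E}(X_{i_{1}}\cdots X_{i_{p}})\|\leq\mathbb{E}(f_{i_{1}}\cdots f_{i_{p}}).\]
\end{lemma}
\begin{proof}
Regard unit vectors $u,v\in\mathbb{C}^{n}$ as constant functions in $H$. Then
\begin{equation}\label{lift}
\langle\mathbb{E}(X_{i_{1}}\cdots X_{i_{p}})u,v\rangle=\langle R_{i_{1}}R_{i_{1}}\cdots R_{i_{p}}R_{i_{p}}u,v\rangle_{H}.
\end{equation}
Let $K=\{i_{1},\ldots,i_{p}\}$. If $k\in K$ occurs $m_{k}$ times in the list $i_{1},\ldots,i_{p}$, then $R_{k}$ occurs $2m_{k}\geq2$ times in \eqref{lift}. For each $k\in K$ in turn, change the leftmost $R_{k}$ to $P_{k}R_{k}$ and the rightmost $R_{k}$ to $R_{k}P_{k}$. For example, the word $X_{1}X_{2}X_{1}X_{2}$ leads to
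\[(P_{1}R_{1})\,R_{1}\,(P_{2}R_{2})\,R_{2}\,R_{1}\,(R_{1}P_{1})\,R_{2}\,(R_{2}P_{2}).\]
This does not alter the value of \eqref{lift}. Indeed, all factors outside the two new copies of $P_{k}$ have indices different from $k$, so these copies commute outward to the two ends, where $P_{k}u=u$ and $P_{k}^{*}v=v$.

Each $k\in K$ now contributes two factors of norm at most $\sqrt{\alpha_{k}L_{k}}$, by Lemma \ref{end}, and $2m_{k}-2$ factors of norm at most $\sqrt{L_{k}}$. Hence the modulus of \eqref{lift} is at most
\[\prod_{k\in K}\alpha_{k}L_{k}^{m_{k}}=\prod_{k\in K}\mathbb{E}f_{k}^{m_{k}}=\mathbb{E}(f_{i_{1}}\cdots f_{i_{p}}).\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The first inequality in \eqref{bound} is $\mathrm{tr}\,A\leq n\|A\|$. For the second, expand both $p$th powers and apply the triangle inequality and Lemma \ref{word}. Finally, the matrices $f_{k}I$ are independent and positive semidefinite, with $\|f_{k}I\|\leq L_{k}$ and $\|\mathbb{E}f_{k}I\|=\alpha_{k}L_{k}$, and for them all three members of \eqref{bound} equal $n\,\mathbb{E}(f_{1}+\cdots+f_{N})^{p}$.
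\end{proof}

\begin{thebibliography}{9}
\bibitem{BKNPW} A.~S.~Bandeira, D.~Kunisky, P.~Nizi\'c-Nikolac, L.~Pesenti and R.~Wang, \emph{Matrix concentration and equivalent operators on Fock spaces}, arXiv:2610.01982 (2026).
\bibitem{Boedihardjo} M.~T.~Boedihardjo, \emph{Maximum moments of sum of independent random matrices}, arXiv:1510.01623 (2015).
\bibitem{BC} C.~Bordenave and B.~Collins, \emph{Norm of matrix-valued polynomials in random unitaries and permutations}, arXiv:2304.05714 (2023).
\bibitem{Buchholz} A.~Buchholz, \emph{Operator Khintchine inequality in non-commutative probability}, Math. Ann. \textbf{319} (2001), 1--16.
\bibitem{HT} U.~Haagerup and S.~Thorbj\o rnsen, \emph{Random matrices and $K$-theory for exact $C^{*}$-algebras}, Doc. Math. \textbf{4} (1999), 341--450.
\bibitem{KM} R.~Kumar and R.~Meka, \emph{A non-commutative binomial theorem, extensions, and applications}, arXiv:2611.33774 (2026).
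\bibitem{MS} J.~A.~Mingo and R.~Speicher, \emph{Sharp bounds for sums associated to graphs of matrices}, arXiv:0909.4277 (2009).
\end{thebibliography}
\end{document}
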